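\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\dist}{\stackrel{\mathrm{d}}{=}}
\numberwithin{equation}{section}

\begin{document}

\title{Generalised Correlations via Concordance and Discordance}
\author{Claude}
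\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalised correlations of Fissler and Pohle divide a covariance by its size under perfect positive or negative dependence.
Their main theorem states that the quotient is symmetric, vanishes under independence, lies in $[-1,1]$ and, for strictly increasing errors, equals $\pm1$ exactly under co- or countermonotonicity.
We give a short, self-contained proof in full generality.
A covariance is the difference of two non-negative numbers, the contributions of concordant and of discordant pairs of observations.
We show that the comonotonic covariance dominates the first number on its own.
Finiteness of the covariance and the description of the extremal cases, which otherwise need separate arguments, are then consequences of the bound itself.
\end{abstract}

\noindent\textit{Keywords:} dependence measure; comonotonicity; concordance; Fr\'echet--Hoeffding bounds; rearrangement inequality

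\section{Introduction}

A correlation coefficient can be read as a strength of dependence only if its extreme values are attainable and have a clear meaning.
\citet{FP} achieve this for a large family of covariances.
They replace the deviations of $X$ and $Y$ from their means by \emph{generalised errors} $U$ and $V$, which measure deviations from functionals $T_1(X)$ and $T_2(Y)$ such as quantiles or expectiles, and they put
\begin{equation}\label{eq:cov}
\Cov_{T_1,T_2}(X,Y)=\E[UV].
\end{equation}
Let $m$ and $M$ be the values of \eqref{eq:cov} under the countermonotonic and the comonotonic coupling of the marginals.
The \emph{generalised correlation} is $\E[UV]/|m|$ or $\E[UV]/|M|$, according to the sign of the numerator.
Its basic properties are the content of \citet[Theorem 3.7]{FP}.
The work in that theorem lies in showing that $\E[UV]$ exists whenever $m$ and $M$ are finite, that it lies in $[m,M]$, that $m<0<M$ for non-constant errors, and that the endpoints are reached only if the errors are perfectly dependent.

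\subsection{Contributions and plan of the paper}

We prove the theorem, restated as Theorem \ref{thm:main}, by way of a stronger inequality.
Two independent draws of $(U,V)$ are opposite corners of a rectangle.
The covariance is half the expected area of this rectangle, counted positively if the draws are concordant and negatively if they are discordant.
Writing $C$ and $D$ for the two contributions, we show that
\begin{equation}\label{eq:idea}
\E[UV]=C-D,\qquad 0\le C\le M,\qquad 0\le D\le -m.
\end{equation}
The reason for $C\le M$ is simple.
A concordant rectangle covers a given point when one draw falls to the north-east of the point and the other to the south-west, and the comonotonic coupling makes both events as likely as the marginals allow.

The bounds \eqref{eq:idea} settle their own equality cases.
If $C-D=M$, then $D=0$, so discordant draws do not occur, and this is comonotonicity.
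They also control $C+D$, which gives the existence of the covariance.

Section \ref{sec:cov} fixes the setting and introduces $C$ and $D$.
Section \ref{sec:cor} states \eqref{eq:idea} and the theorem, and Section \ref{sec:conclusion} concludes.
All proofs are in the Appendix.
Beyond elementary probability, they use only Tonelli's theorem.

\subsection{Related literature}

The inequality $m\le\E[UV]\le M$ goes back to \citet{HLP}, \citet{Hoeffding} and \citet{Frechet}; see \citet{PW} for its history.
For ordinary covariance and finite variances, correlations normalised in this way were studied by \citet{KK} and \citet{Ai}.

We know of three short routes to the inequality and its equality cases.
The first, taken by \citet[Proposition 3.3]{FP} following \citet[Theorem 4]{EMS}, inserts the Fr\'echet bounds into Hoeffding's covariance formula.
That formula presupposes an integrable product, so finiteness requires its converse as well.
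Equality yields an identity of distribution functions almost everywhere.
This has to be extended to all points, turned into a comonotonic representation of the errors, and carried back to $(X,Y)$ by inverting the error functions.
The second route is the layer-cake proof of the Hardy--Littlewood inequality, as in \citet[Appendix A]{Xu}.
It applies to non-negative variables, so centred errors must be split into four combinations of signs, and equality is analysed as before.
The third uses Young's inequality, as \citet{JZ} do for non-negative variables.
In the present generality, it calls for a pair of convex conjugates, which may take infinite values, a proof of their integrability, and the equality case of Young's inequality.
The proof below needs none of these steps, and it is in this sense that it is simpler.

Its ingredients are classical.
The closest earlier argument is the proof of Hoeffding's formula in \citet[Lemma 2]{Lehmann}, from which we take the independent copy and the representation of a difference as an integral of indicators.
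The picture of covariance as a signed area appears in \citet{Hayes} and \citet{Huber}.
Lemma \ref{lem:compare} (i) is a standard fact \citep[Theorem 2]{Dhaene}, which we reprove.
Our contribution is to bound $C$ and $D$ \emph{before} subtracting them.
We have not seen the bounds in \eqref{eq:idea} stated elsewhere.

\section{Generalised covariances}\label{sec:cov}

\subsection{Generalised errors}

All random variables are real-valued and live on a non-atomic probability space $(\Omega,\mathfrak F,\P)$.
Independent copies are realised on $(\Omega^2,\P\otimes\P)$, where we keep the symbols $\P$ and $\E$ and write
\[
U=U(\omega),\qquad \tilde U=U(\omega'),\qquad \Delta U=U-\tilde U .
\]
A functional $T$ is a real-valued map on a class $\cL$ of random variables that depends only on the law of its argument.

\begin{definition}[Generalised error; \citealp{FP}]\label{def:error}
A generalised error for $T$ assigns to each $X\in\cL$ an integrable variable $U=e_T(X)$ such that
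(i) $\E[U]=0$;
(ii) almost surely, $\Delta X\ge0$ implies $\Delta U\ge0$;
(iii) almost surely, $(X-T(X))\,U\ge0$.
\end{definition}

We shall not need (iii).
Taking the contrapositive of (ii), and exchanging $\omega$ and $\omega'$, we have almost surely
\begin{equation}\label{eq:sign}
\Delta U<0\implies\Delta X<0,\qquad \Delta U>0\implies\Delta X>0 .
\end{equation}
For functionals $T_1,T_2$ on $\cL_1,\cL_2$, the generalised covariance is \eqref{eq:cov} with $U=e_{T_1}(X)$ and $V=e_{T_2}(Y)$, provided that $UV$ is integrable.

\begin{remark}\label{rem:law}
\citet{FP} take generalised covariances to be law-determined.
Accordingly, it is understood that $Y^*\dist Y\in\cL$ entails $Y^*\in\cL$ and $e_T(Y^*)\dist e_T(Y)$.
Their proof uses this convention, and all their examples satisfy it.
Without it, one could rescale the error of a single variable and push a correlation above 1.
\end{remark}

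\subsection{Concordant and discordant parts}

\begin{definition}[Concordant and discordant part]
For arbitrary random variables $U,V$, let
\[
C(U,V):=\E\big[(\Delta U)^+(\Delta V)^+\big]\in[0,\infty],\qquad D(U,V):=C(U,-V).
\]
\end{definition}

Exchanging $\omega$ and $\omega'$ reverses the sign of both differences. Hence
\begin{equation}\label{eq:parts}
C(U,V)=\tfrac12\,\E\big[(\Delta U\Delta V)^+\big],\qquad
D(U,V)=\tfrac12\,\E\big[(\Delta U\Delta V)^-\big].
\end{equation}

\begin{lemma}\label{lem:split}
Let $U$ and $V$ be integrable and centred.
Then $UV$ is integrable if and only if $C(U,V)$ and $D(U,V)$ are finite, and in that case $\E[UV]=C(U,V)-D(U,V)$.
\end{lemma}

\section{Generalised correlations}\label{sec:cor}

\subsection{Normalisation: bounding each part}

A pair $(X,Y)$ is \emph{comonotonic} if it has the law of $(\nu_1(Z),\nu_2(Z))$, with $Z$ a random variable and $\nu_1,\nu_2$ weakly increasing.
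It is \emph{countermonotonic} if $(X,-Y)$ is comonotonic.
Borrowing a term from \citet{HLP}, we call $(U,W)$ \emph{similarly ordered} if $\Delta U\Delta W\ge0$ almost surely, that is, if $D(U,W)=0$.
Comonotonic pairs are plainly similarly ordered.
The next lemma is the core of the argument and involves no moment condition.

\begin{lemma}[Comparison]\label{lem:compare}
Let $(U,W)$ be similarly ordered.
\begin{enumerate}[(i)]
\item Every similarly ordered pair with the same marginals has the same law as $(U,W)$.
\item If $V\dist W$, then $C(U,V)\le C(U,W)$.
\item If neither $U$ nor $W$ is almost surely constant, then $C(U,W)>0$.
\end{enumerate}
\end{lemma}

From now on, let $X\in\cL_1$ and $Y\in\cL_2$.
As in \citet{FP}, take $Y'\dist Y''\dist Y$ with $(X,Y')$ countermonotonic and $(X,Y'')$ comonotonic.
Write
\[
U=e_{T_1}(X),\qquad V=e_{T_2}(Y),\qquad V'=e_{T_2}(Y'),\qquad V''=e_{T_2}(Y'').
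\]
We call $(X,Y)$ \emph{admissible} if $UV'$ and $UV''$ are integrable, and then set $m=\E[UV']$ and $M=\E[UV'']$.
By \eqref{eq:sign}, the pairs $(U,V'')$ and $(U,-V')$ are similarly ordered.
So, by Lemma \ref{lem:compare} (i), the choice of $Y'$ and $Y''$ does not matter.

\begin{proposition}\label{prop:bounds}
If $(X,Y)$ is admissible, then $UV$ is integrable and
\begin{equation}\label{eq:bounds}
m+C(U,V)\;\le\;\Cov_{T_1,T_2}(X,Y)\;\le\; M-D(U,V).
\end{equation}
If, in addition, neither $U$ nor $V$ is almost surely constant, then $m<0<M$.
\end{proposition}

\subsection{Definition and properties}

\begin{definition}[Generalised correlation; \citealp{FP}]
Let $(X,Y)$ be admissible.
Put $\Cor_{T_1,T_2}(X,Y):=0$ if $U$ or $V$ is almost surely constant, and otherwise
\[
\Cor_{T_1,T_2}(X,Y):=
\begin{cases}
\E[UV]/|m|, & \text{if } \E[UV]<0,\\
\E[UV]/|M|, & \text{if } \E[UV]\ge0.
\end{cases}
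\]
\end{definition}

Proposition \ref{prop:bounds} shows that the numerator exists and that the denominators are not zero.

\begin{theorem}[{\citealp[Theorem 3.7]{FP}}]\label{thm:main}
The following statements hold for every admissible pair $(X,Y)$.
\begin{enumerate}[(i)]
\item Normalisation: $-1\le\Cor_{T_1,T_2}(X,Y)\le1$.
\item Independence: for independent $X$ and $Y$, we have $\Cor_{T_1,T_2}(X,Y)=0$.
\item Perfect dependence: let neither $U$ nor $V$ be almost surely constant.
\begin{enumerate}[(a)]
\item The correlation is $1$ if $(X,Y)$ is comonotonic, and $-1$ if $(X,Y)$ is countermonotonic.
\item Both converses hold if $U$ and $V$ are strictly increasing functions of $X$ and $Y$, respectively.
\end{enumerate}
\item Symmetry: $\Cor_{T_1,T_2}(X,Y)=\Cor_{T_2,T_1}(Y,X)$.
In particular, the correlation is symmetric in $X$ and $Y$ when the same functional and error are used for both.
\end{enumerate}
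\end{theorem}

\subsection{Example}

\begin{example}[Threshold correlation]\label{ex:threshold}
For thresholds $a,b\in\R$, the errors $U$ and $V$ are the centred indicators of $\{X>a\}$ and $\{Y>b\}$.
Let $p_{ij}$ be the probability that the two indicators equal $i$ and $j$.
Then
\[
C(U,V)=p_{11}p_{00},\qquad D(U,V)=p_{10}p_{01},
\]
and Lemma \ref{lem:split} expresses the covariance as the determinant of the $2\times2$ table.
Moreover,
\[
M-\E[UV]=\min(p_{11}+p_{10},\,p_{11}+p_{01})-p_{11}=\min(p_{10},p_{01}).
\]
The upper bound in \eqref{eq:bounds} therefore reads $p_{10}p_{01}\le\min(p_{10},p_{01})$.
Letting $p_{01}$ approach 1 while $p_{10}>0$ shows that $D(U,V)$ cannot be replaced in \eqref{eq:bounds} by a larger multiple of itself.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The range of a generalised correlation and the meaning of its extreme values rest on one comparison: for fixed marginals, a similarly ordered pair has the largest concordant part.
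Since only non-negative quantities are compared, atoms, signs and heavy tails need no separate treatment.
The proof also gives a quantitative form of Theorem \ref{thm:main} (iii).
By \eqref{eq:bounds}, a generalised correlation of at least $1-\varepsilon>0$ forces the discordant part to be at most $\varepsilon M$.

\begin{thebibliography}{99}

\bibitem[Ai(2024)]{Ai}
Ai, X. (2024). Adjust Pearson's $r$ to measure arbitrary monotone dependence. \emph{Advances in Neural Information Processing Systems}, 37. arXiv:2205.04571.

\bibitem[Dhaene et~al.(2002)]{Dhaene}
Dhaene, J., Denuit, M., Goovaerts, M.~J., Kaas, R., and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. \emph{Insurance: Mathematics and Economics}, 31:3--33.

\bibitem[Embrechts et~al.(2002)]{EMS}
Embrechts, P., McNeil, A., and Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, pages 176--223. Cambridge University Press.

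\bibitem[Fissler and Pohle(2023)]{FP}
Fissler, T. and Pohle, M.-O. (2023). Generalised covariances and correlations. arXiv:2307.03594. Numbering refers to the version dated September 2026.

\bibitem[Fr\'echet(1951)]{Frechet}
Fr\'echet, M. (1951). Sur les tableaux de corr\'elation dont les marges sont donn\'ees. \emph{Annales de l'Universit\'e de Lyon, Section A}, 14:53--77.

\bibitem[Hardy et~al.(1934)]{HLP}
Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1934). \emph{Inequalities}. Cambridge University Press.

\bibitem[Hayes(2011)]{Hayes}
Hayes, K. (2011). A geometrical interpretation of an alternative formula for the sample covariance. \emph{The American Statistician}, 65:110--112.

\bibitem[Hoeffding(1940)]{Hoeffding}
Hoeffding, W. (1940). Ma{\ss}stabinvariante Korrelationstheorie. \emph{Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin}, 5:179--233.

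\bibitem[Huber(2011)]{Huber}
Huber, W.~A. (2011). Answer to ``How would you explain covariance to someone who understands only the mean?'' \emph{Cross Validated}, Stack Exchange.

\bibitem[Jin and Zhou(2008)]{JZ}
Jin, H. and Zhou, X.~Y. (2008). Behavioral portfolio selection in continuous time. \emph{Mathematical Finance}, 18:385--426.

\bibitem[Kachapova and Kachapov(2012)]{KK}
Kachapova, F. and Kachapov, I. (2012). A measure of monotonicity of two random variables. \emph{Journal of Mathematics and Statistics}, 8:221--228.

\bibitem[Lehmann(1966)]{Lehmann}
Lehmann, E.~L. (1966). Some concepts of dependence. \emph{The Annals of Mathematical Statistics}, 37:1137--1153.

\bibitem[Puccetti and Wang(2015)]{PW}
Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. \emph{Statistical Science}, 30:485--517.

\bibitem[Xu(2014)]{Xu}
Xu, Z.~Q. (2014). A new characterization of comonotonicity and its application in behavioral finance. arXiv:1311.6080.

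\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:split}]
In the expansion
\[
\Delta U\Delta V=(UV+\tilde U\tilde V)-U\tilde V-\tilde UV,
\]
the last two products are integrable with mean zero, by independence.
The bracket is integrable if and only if $UV$ is (for ``only if'', fix a suitable $\omega'$ by Tonelli's theorem), and its mean is then $2\,\E[UV]$.
Now apply \eqref{eq:parts}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
For all $s,t\in\R$, independence of the two copies gives
\[
\P(U>s,\,W\le t)\,\P(U\le s,\,W>t)\le\P(\Delta U\Delta W<0)=0 .
\]
So the events $\{U>s\}$ and $\{W>t\}$ are nested up to a null set, as are their complements. Thus
\begin{equation}\label{eq:nested}
\begin{aligned}
\P(U>s,\,W>t)&=\min\{\P(U>s),\,\P(W>t)\},\\
\P(U\le s,\,W\le t)&=\min\{\P(U\le s),\,\P(W\le t)\}.
\end{aligned}
\end{equation}
The second line proves (i).

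For any $V$, the product $(\Delta U)^+(\Delta V)^+$ is the area of the possibly empty rectangle of points $(s,t)$ with $\tilde U\le s<U$ and $\tilde V\le t<V$.
By Tonelli's theorem and independence,
\begin{equation}\label{eq:area}
C(U,V)=\iint_{\R^2}\P(U>s,\,V>t)\;\P(U\le s,\,V\le t)\,\mathrm ds\,\mathrm dt .
\end{equation}
If $V\dist W$, each factor is at most the corresponding minimum in \eqref{eq:nested}, with equality for $V=W$.
This proves (ii).
Both minima are positive where $0<\P(U\le s)<1$ and $0<\P(W\le t)<1$.
For non-constant $U$ and $W$, these points form a rectangle of positive area, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
The pairs $(U,V'')$ and $(U,-V')$ are similarly ordered, so their discordant parts vanish.
Since $V'\dist V\dist V''$, Lemma \ref{lem:compare} (ii) and Lemma \ref{lem:split} give
\[
C(U,V)\le C(U,V'')=M,\qquad D(U,V)=C(U,-V)\le C(U,-V')=-m .
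\]
By Lemma \ref{lem:split} again, $UV$ is integrable and $\E[UV]=C(U,V)-D(U,V)$.
This is \eqref{eq:idea}, and \eqref{eq:bounds} follows.
Lemma \ref{lem:compare} (iii) gives $M>0$ and $-m>0$ for non-constant errors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) This follows from Proposition \ref{prop:bounds}, because $C$ and $D$ are non-negative.

(ii) The errors $U$ and $V$ are almost surely functions of $X$ and $Y$, respectively.\footnote{This is explicit in all examples of \citet{FP}, and it also follows from Definition \ref{def:error}.
Let $A=\{U>s\}$ have probability in $(0,1)$.
By \eqref{eq:sign}, $X(\omega)>X(\omega')$ for almost all $(\omega,\omega')\in A\times A^c$.
If $c$ is the essential infimum of $X$ on $A$, then almost surely $X\ge c$ on $A$ and $X\le c$ on $A^c$, and $\{X=c\}$ cannot meet both sets with positive probability.
So $A$ equals $\{X>c\}$ or $\{X\ge c\}$ up to a null set.}
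They are therefore independent, and $\E[UV]=\E[U]\,\E[V]=0$.

(iii) In (a), we may choose $Y''=Y$ or $Y'=Y$, which gives $\E[UV]=M>0$ or $\E[UV]=m<0$.
In (b), the products $\Delta X\Delta Y$ and $\Delta U\Delta V$ almost surely have the same sign.
If the correlation is $1$, then $\E[UV]=M$, and \eqref{eq:bounds} forces $D(U,V)=0$.
Hence $(X,Y)$ is similarly ordered.
By Lemma \ref{lem:compare} (i), it has the law of $(X,Y'')$ and so is comonotonic.
If the correlation is $-1$, then \eqref{eq:bounds} forces $C(U,V)=0$.
Hence $(X,-Y)$ is similarly ordered and has the law of $(X,-Y')$, so $(X,Y)$ is countermonotonic.

(iv) Take $X'\dist X''\dist X$ with $(Y,X')$ countermonotonic and $(Y,X'')$ comonotonic, and let $U'=e_{T_1}(X')$ and $U''=e_{T_1}(X'')$.
By \eqref{eq:sign} and Lemma \ref{lem:compare} (i),
\[
(U'',V)\dist(U,V''),\qquad (U',-V)\dist(U,-V').
\]
So $(Y,X)$ is admissible for $T_2,T_1$, with the same $m$ and $M$.
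The numerator $\E[UV]$ and the convention for constant errors are symmetric as well.
\end{proof}

\end{document}
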